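\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\title{The Query Complexity of Model Extraction\\ in Contextual Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a predict-then-optimize service that maps a context $x\in\R^d$ to a hidden cost $Px\in\R^n$ and reveals only a minimizer over a known polytope. Elmachtoub, Lin and Liu (2026) gave a sufficient condition under which these decisions determine $P$ up to scale, and an attack that converges, without a rate, under regularity assumptions on its iterates. We show that $P$ is determined if and only if the polytope is not affinely equivalent to a Cartesian product. Whenever $P$ is determined, we recover it to error $\eps$ with at most $\big(\frac{nd-1}{\log_2(n+1)}+n+o(1)\big)\log_2\frac1\eps$ expected queries as $\eps\to0$. On the simplex, $\big(\frac{nd-1}{\log_2(n+1)}-o(1)\big)\log_2\frac1\eps$ queries are necessary. This gives the worst-case query complexity, including its leading constant, up to a factor $1+O(\frac{\log n}{d})$. The main tool is a mass partition lemma for normal fans, which lets the attacker draw $\log_2(n+1)$ useful bits per query from every $n$-dimensional polytope. We also show that, for a fixed model class, the largest extraction error enforceable at relative regret $\nu$ per query is of order $\nu$.
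\end{abstract}

\section{Introduction}
In the predict-then-optimize framework \citep{EG22}, a learned model converts a context into the cost vector of a linear program, and the user receives an optimal solution. The model is often the valuable part of such a service, and its operator may hope that showing only decisions keeps it private.

\citet{ELL26} formalized the resulting model extraction problem. Their Theorem~3.5 shows that decisions identify a linear predictor up to scale if the feasible polytope has $n+1$ facet normals of which every $n$ are independent. Their Theorem~3.9 gives a convergent attack under this condition. It assumes that the iterates have full rank and that the samples stay uniformly bounded and well conditioned. The bound on its number of rounds is exponential in $nd$, each round makes more queries than the polytope has vertices, and no error rate is proved. Two questions remain: (i) exactly which feasible sets expose the predictor, and (ii) how many queries does extraction take?

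Bisection suggests an answer to the second question. There are $nd-1$ free parameters, so one bit per query would lead to about $nd\log(1/\eps)$ queries. A decision can carry more than one bit, but two obstacles stand in the way of using this. The normal cones of a general polytope may be very uneven, so it is unclear that any query has many likely answers. Moreover, queries that quickly reduce the volume of the set of candidate models may leave it long and thin.

In this paper, we overcome both obstacles with one choice of query. We show that the normal fan of any polytope can be translated so that the random response is not concentrated on any affine subspace. This makes the diameter of the candidate set shrink at the full rate guaranteed for the $n$th root of its volume.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We describe all predictors that are consistent with the deployed decisions. The predictor is identified up to scale exactly when the polytope is not a product (Theorem~\ref{thm:ident}).
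\item Our main result, Theorem~\ref{thm:main}, gives an attack on every such polytope with no assumption on its iterates. As $\eps\to0$, its query count is optimal in the worst case up to a factor $1+O(\frac{\log n}{d})$. A deterministic attack needs $O(nd\log(1/\eps))$ queries, with explicit constants (Proposition~\ref{prop:coarse}). On the knapsack sets tested by \citet{ELL26}, the coefficient of $\log(1/\eps)$ is $\Theta(d)$, uniformly in $n$ (Proposition~\ref{prop:knap}).
\item We show that the error which a defense with relative regret $\nu$ per query can force on an attacker who knows the defense is $\Theta(\nu)$ (Theorem~\ref{thm:defense}).
\end{itemize}

\noindent\textbf{Related work.} The closest work is \citet{ELL26}, from which we take the model, the idea of querying near facet normals, and the first step in the proof of Theorem~\ref{thm:ident}. The link between indecomposability and maps with prescribed eigenvectors is classical \citep{LS75}, and our graph criterion is the usual test for matroid connectivity \citep{Oxley11}. Line searches have long been used to extract classifiers \citep{LM05,Tramer16} and to learn the utilities of a budgeted consumer \citep{Amin15}.

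Online inverse optimization controls regret on instances that the learner does not choose \citep{Gollapudi21,BFL25}; see \citet{Sakaue26} and \citet{Gupta26} for recent optimal bounds. Such bounds do not by themselves recover parameters. We borrow two tools from this area. Our first stage cuts through the centroid of an inflated candidate set, as in \citet{Gollapudi21}, who build on \citet{LPS21}. Our second stage tracks intrinsic volumes, as \citet{PS18} do for binary feedback.

\citet{KS53} showed that a translate of the fan of a simplex can split a measure in prescribed proportions. Lemma~\ref{lem:balanced} extends the case of equal proportions to the normal fan of an arbitrary polytope. Its conclusion has the form of the subspace condition for radial isotropic position \citep{Barthe98}, and its use of a generic point follows the polytopal Sperner lemma of \citet{DPS02}.

\medskip\noindent\textbf{Notation.} We write $\log$ for $\log_2$, $\Ball$ for the Euclidean unit ball, and $\|\cdot\|$ for the Euclidean or operator norm. For a polytope $F$, we let $V_F$ be its vertex set and $\Pi_F$ the orthogonal projection onto its direction space. The set of costs minimized at a vertex $v$ is $\cone(v)$. A convex body is a compact convex set with nonempty interior.

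\section{Model Formulation}
We use the setting of \citet{ELL26}. Let $d>n\ge2$, and let $S\subset\R^n$ be a full-dimensional polytope with vertex set $V$ and diameter $L_e$. Its facets $F_1,\dots,F_m$ have inward unit normals $r_1,\dots,r_m$, and we write $\Pi_i=\Pi_{F_i}=I-r_ir_i^\top$. Let $W^\star(c)$ be the set of minimizers of $c^\top w$ over $S$, and let $w^\star(c)$ be an optimal vertex chosen by a fixed rule. The decision-maker holds a matrix $P\in\R^{n\times d}$ of rank $n$ and answers any context $x\in\R^d$ with $w^\star(Px)$. Our upper bounds hold however ties are broken.

Optimal solutions are invariant under positive scaling of $P$. We therefore fix $\kappa\ge2\sqrt n$ and work in the class
\[
\M_\kappa=\{P\in\R^{n\times d}:\ \|P\|_F=1,\ \sigma_n(P)\ge1/\kappa\},
\]
where $\sigma_n$ is the smallest of the $n$ singular values.

\medskip\noindent\textbf{Attackers.} An attack knows $S$ and $\kappa$, chooses contexts adaptively, and may use randomness.

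\begin{definition}
An attack is \emph{$\eps$-accurate} if, for every $P\in\M_\kappa$, it almost surely stops and returns $P^a$ with $\|P^a-P\|_F\le\eps$. We let $N_S(\eps)$ be the infimum, over such attacks, of the worst-case expected number of queries on $\M_\kappa$.
\end{definition}

This accuracy controls the angular prediction loss of \citet{ELL26}, since it gives $\angle(P^ax,Px)\le\pi\eps\|x\|/\|Px\|$ for all $x\notin\ker P$.

\medskip\noindent\textbf{Defense.} A defended interface may be randomized and may depend on the history. It has \emph{regret level} $\nu$ if each response $\tilde w\in S$ to a context $x$ satisfies
\begin{equation}\label{eq:level}
(Px)^\top(\tilde w-w^\star(Px))\le\nu L_e\|Px\|.
\end{equation}
The decision perturbation of \citet{ELL26} with radius $\nu$ has this property, by their Proposition~4.1.

\section{Model Extraction}
Unless stated otherwise, the interface in this section is undefended. All proofs are in Appendix~\ref{app:proof}.

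\subsection{Vulnerability identification}
Call a nonzero matrix $P^a$ \emph{consistent} if $w^\star(Px)\in W^\star(P^ax)$ for all $x\notin\ker P$. \emph{Loss calibration} is the property that every consistent matrix has zero angular loss at all such $x$.

\begin{definition}
The polytope $S$ is \emph{irreducible} if no invertible affine map carries it to a Cartesian product of two polytopes of positive dimension.
\end{definition}

Number the facets so that $r_1,\dots,r_n$ form a basis. Define a graph on $\{1,\dots,n\}$ by joining $j$ and $l$ if some facet normal has nonzero coefficients on both $r_j$ and $r_l$ in this basis. Let $J_1,\dots,J_q$ be its connected components. Let $Q_s$ be the projection that fixes $r_j$ for $j\in J_s$ and sends the other basis vectors to zero.

\begin{theorem}\label{thm:ident}
A nonzero matrix $P^a$ is consistent if and only if $P^a=\sum_{s=1}^q\gamma_sQ_sP$ with all $\gamma_s\ge0$. Moreover, the following are equivalent: (i) loss calibration holds; (ii) $q=1$; (iii) $S$ is irreducible.
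\end{theorem}

If $q\ge2$ and ties are broken by a fixed order of the vertices, all choices of positive $\gamma_s$ give the same interface. No attack can then recover $P$ to arbitrary accuracy.

Assumption~3.4 of \citet{ELL26} asks for a minimally dependent set of $n+1$ facet normals, which is strictly stronger than irreducibility. For example, take the linking constraints $0\le w_j\le w_1\le1$ for $j=2,\dots,n$. Up to scaling, the normals are $e_1$, $e_j$ and $e_1-e_j$, so the graph is a star and $q=1$. Every minimally dependent set has at most four elements, so their assumption fails for all $n\ge4$.

\subsection{Algorithmic framework}
Define
\[
\varphi(k)=\frac{k}{\log(k+1)},\qquad \Lambda=(d-n)\varphi(n)+n\varphi(n-1)+n-1 .
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let $S$ be irreducible. There is a constant $C_S$, depending only on $S$, such that for all $d>n$, $\kappa\ge2\sqrt n$ and $0<\eps\le\frac12$,
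\[
\frac{nd-1}{\log|V|}\,\log\frac{1}{8\sqrt n\,\eps}\ \le\ N_S(\eps)\ \le\ \Lambda\log\frac1\eps+C_S\,d\,\log\Big(d\kappa\log\frac1\eps\Big).
\]
\end{theorem}

The simplex is irreducible and has $n+1$ vertices, and $\varphi$ is increasing. Hence
\begin{equation}\label{eq:sharp}
\frac{nd-1}{\log(n+1)}\ \le\ \sup_{S\text{ irreducible}}\ \limsup_{\eps\to0}\frac{N_S(\eps)}{\log(1/\eps)}\ \le\ \Lambda\ \le\ \frac{nd-1}{\log(n+1)}+n .
\end{equation}
The ratio of the two ends is $1+O(\frac{\log n}{d})$, which tends to one as $d\to\infty$, uniformly over $n<d$. The shape of $S$ and the conditioning of $P$ enter the upper bound only in its lower-order term. The attacker need not even know $\kappa$: with $\kappa=\max\{2\sqrt n,\log(1/\eps)\}$, the guarantee covers any fixed normalized $P$ of rank $n$ once $\eps$ is small, with the same leading term.

The attack first finds a coarse estimate by centroid cutting. It then refines this estimate by balanced search.

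\medskip\noindent\textbf{Centroid cutting.} For irreducible $S$, let $\chi\ge1$ be a constant such that
\begin{align}
\min_{\gamma\in\R}\|B-\gamma I\|_F&\le\chi\max_i\|\Pi_iBr_i\| &&\text{for all }B\in\R^{n\times n},\label{eq:rigid}\\
L_e\|\Pi_Fc\|&\le\chi\max_{v,v'\in V_F}(v-v')^\top c&&\text{for all }c\in\R^n,\ F\in\{S,F_1,\dots,F_m\}.\label{eq:width}
\end{align}
It exists because the linear map $B\mapsto(\Pi_iBr_i)_i$ has kernel $\R I$, by the proof of Theorem~\ref{thm:ident}, and the differences of vertices of $F$ span its direction space.

\begin{algorithm}[ht]\small
\caption{Centroid cutting}\label{alg:coarse}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\delta>0$. Let $K$ be the Frobenius unit ball. Throughout, $\hat P$ is the centroid of $K+\delta\Ball$.
\WHILE{there are $i$, a unit vector $x$ with $\hat Px\in\R_{\ge0}r_i$, vertices $v,v'$ of $F_i$, and $M\in K$ with $|(v-v')^\top Mx|>40nd\,\delta L_e$}
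\STATE Query $x$ and observe $w$.
\STATE $K\gets\{M\in K:\ (u-w)^\top Mx\ge-\delta L_e\text{ for }u\in\{v,v'\}\}$.
\ENDWHILE
\STATE Pick $c\ne0$ and query $\pm\hat P^+c$, where $\hat P^+$ is the pseudoinverse. Observe $w_\pm$.
\STATE \textbf{Return:} $\operatorname{sign}\big(c^\top(w_--w_+)\big)\,\hat P/\|\hat P\|_F$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:coarse}
Let $S$ be irreducible, $P\in\M_\kappa$, $0<\eps\le\frac12$ and $\delta=\eps/(1000\,nd\,\kappa\chi^3)$. Against every interface of regret level $\delta$, including the undefended one, Algorithm~\ref{alg:coarse} makes at most $3nd\log(2/\delta)$ queries and returns $P^a$ with $\|P^a-P\|_F\le\eps$.
\end{proposition}

\noindent\textbf{Balanced search.} The gain of a factor $\log(n+1)$ comes from the following problem. Let $F\subset\R^k$ be any full-dimensional polytope, and let $y\in\R^k$ be unknown. The searcher submits an \emph{offset} $c$ and observes a vertex of $F$ that minimizes the cost $y+c$.

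\begin{definition}
Let $y$ be uniform on a convex body $K\subset\R^k$, and let $W$ be the response to the offset $c$. We call $c$ \emph{balanced} for $K$ if every nonempty affine subspace $H\subseteq\R^k$ satisfies
\[
\Pr(W\in H)\le\frac{\dim H+1}{k+1}.
\]
\end{definition}

\begin{lemma}\label{lem:balanced}
Every convex body $K$ has a balanced offset $c$. It satisfies $\|c\|\le C\max_{y\in K}\|y\|$, where $C$ depends only on $F$.
\end{lemma}

Balanced search starts from a body $K_0$. At step $t$, it submits a balanced offset $c_t$ for $K_t$, chosen by a fixed rule, observes $W_t$, and sets $K_{t+1}=K_t\cap(\cone(W_t)-c_t)$. The case $\dim H=0$ shows that each step divides the volume by at least $k+1$. The higher-dimensional cases make the response informative about the long directions of a thin body, and they yield the corresponding rate for the diameter.

\begin{theorem}\label{thm:search}
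For every $F$ and $K_0$, there are $\beta\in(0,1)$ and $C$ such that, if $y$ is uniform on $K_0$, balanced search satisfies
\[
\E\big[\diam(K_t)^\beta\big]\le C\,(k+1)^{-\beta t/k}\qquad\text{for all }t\ge0.
\]
\end{theorem}

Thus $y$ is located to precision $\tau$ after $\varphi(k)\log(1/\tau)+O(1)$ expected steps.

\medskip\noindent\textbf{Refinement.} We store the current estimate as a basis of the context space. An invertible $G\in\R^{d\times d}$ is an \emph{$\eta$-frame} if, for some $\gamma>0$,
\[
\gamma PG=[\,I+E,\ Y\,],\qquad \tr E=0,\quad\|E\|\le\eta,\quad\|Y_j\|\le\eta\ \text{ for each column }Y_j\text{ of }Y.
\]
For $u,c\in\R^n$, the contexts $G(\eta c,e_j)$ and $G(u+\eta c,0)$ have costs proportional to
\begin{equation}\label{eq:costs}
\eta\,(Y_j/\eta+c+Ec)\qquad\text{and}\qquad u+\eta\,(Eu/\eta+c+Ec).
\end{equation}
Up to the small term $Ec$, the first is an offset query for $Y_j/\eta$ on $S$. The second is an offset query for $\Pi_FEu/\eta$ on the face $F=W^\star(u)$. A refinement round runs $d-n$ searches on $S$, $n$ searches on facets and $n-1$ searches on edges, which account for the three terms of $\Lambda$. It then corrects $G$, turning an $\eta$-frame into an $\eta^{1+\alpha}$-frame for a fixed $\alpha>0$. Only $O(\log\log(1/\eps))$ rounds are needed. Appendix~\ref{app:refine} gives the formal statements.

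\section{Preventing Model Extraction}
The lower bound in Theorem~4.2 of \citet{ELL26} concerns attackers that fit the defended responses as optimal decisions. Since Algorithm~\ref{alg:coarse} tolerates suboptimal responses, we can treat attackers that account for the defense.

\begin{theorem}\label{thm:defense}
Let $S$ be irreducible and $0<\nu\le1/(2000\,nd\,\kappa\chi^3)$.
\begin{enumerate}
\item[(i)] One deterministic attack with at most $3nd\log(2/\nu)$ queries achieves $\|P^a-P\|_F\le1000\,nd\,\kappa\chi^3\nu$ for all $P\in\M_\kappa$ and all interfaces of regret level $\nu$.
\item[(ii)] There is a defense of regret level $\nu$ against which every attack, with any number of queries, has $\E\|P^a-P\|_F\ge\nu/(4\kappa)$ for some $P\in\M_\kappa$.
\end{enumerate}
\end{theorem}

For fixed $S$, $d$ and $\kappa$, the best enforceable error is therefore of order $\nu$. The defense in (ii) perturbs the model once. By (i), caching or monitoring the queries cannot improve this order while Eq.~\eqref{eq:level} holds.

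\section{Examples}
\textbf{Multiclass classification.} Subtracting one class score from the others turns a linear classifier with $n+1$ classes into our model with $S=\operatorname{conv}\{0,e_1,\dots,e_n\}$. This polytope gives the lower bound in Eq.~\eqref{eq:sharp}. Up to the factor $1+O(\frac{\log n}{d})$, classification is thus the hardest identifiable case.

\medskip\noindent\textbf{Resource allocation.} Knapsack constraints reveal the predictor faster.

\begin{proposition}\label{prop:knap}
Let $S=\{w\in[0,1]^n:a^\top w\le b\}$ with all $a_i>0$ and $0<b<\sum_ia_i$. Suppose the items can be partitioned into $g$ groups, each of weight at most $b$. Then Theorem~\ref{thm:main} holds with $\Lambda$ replaced by $gd+n-1$, and the coefficient in its lower bound is at least $d/3$.
\end{proposition}

Both families of feasible sets in the experiments of \citet{ELL26} allow $g=2$. One may split the items by the parity of their index, except in the synthetic instance with $n=3$, where $\{1,2\},\{3\}$ works. On these sets, each additional bit of accuracy costs between $d/3$ and $3d$ queries asymptotically.

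\section{Conclusion}
Decisions identify a linear predictor exactly when the feasible polytope is not a product. In that case, about $nd\log(1/\eps)/\log(n+1)$ queries suffice, and this is optimal in the worst case. Our bounds count queries and assume unrestricted contexts. We make no claim about running time, and $C_S$ may be large. It remains open to compute balanced offsets efficiently, to close the additive gap of at most $n$ in Eq.~\eqref{eq:sharp}, and to find the optimal coefficient for each individual polytope.

\appendix
\section{Additional Technical Material}
In the appendices, $C$ denotes a constant that may change from line to line. It depends only on the polytope under discussion, and on $K_0$ in Theorem~\ref{thm:search}. It never depends on $d$, $\kappa$, $P$, the step $t$ or an accuracy parameter.

\subsection{Facts about convex bodies}\label{app:facts}
We use the following standard facts; see \citet{Schneider14} and \citet{KR97}. Here $\mu_j$ is the $j$th intrinsic volume.
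\begin{enumerate}
\item[(F1)] A halfspace whose boundary passes through the centroid of a convex body in $\R^D$ contains at most a fraction $1-1/e$ of its volume \citep{Grunbaum60}. If a linear function has a range of length $R>0$ on the body, its density under the uniform distribution is at most $D/R$. The latter follows by joining a section to the two extreme points.
\item[(F2)] The functional $\mu_j$ is monotone under inclusion, invariant under rigid motions, and equal to $\vol_j$ on convex sets of dimension at most $j$. Hence $\mu_0=1$ and $\diam K\le\mu_1(K)$. For sets in orthogonal subspaces, $\mu_j(A\times Z)=\sum_{i=0}^j\mu_{j-i}(A)\mu_i(Z)$.
\item[(F3)] Orthogonal projection does not increase $\mu_j$. Indeed, Steiner symmetrization does not increase $\mu_j$, and the symmetral contains the projection onto the hyperplane of symmetry.
\item[(F4)] By John's theorem, a suitable translate of any convex body $K\subset\R^k$ lies between a box centered at the origin and its $k^{3/2}$-dilate. If the box has half-sides $s_1\ge\dots\ge s_k$, then (F2) gives $C^{-1}s_1\cdots s_j\le\mu_j(K)\le Cs_1\cdots s_j$.
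\end{enumerate}
We also use that nonzero matrices $X,X'$ satisfy
\begin{equation}\label{eq:normalize}
\Big\|\frac{X}{\|X\|_F}-\frac{X'}{\|X'\|_F}\Big\|_F\le\frac{2\|X-X'\|_F}{\|X'\|_F}.
\end{equation}

\subsection{Refinement rounds}\label{app:refine}
The first lemma makes balanced search work for a fixed target and with the perturbation $Ec$ in Eq.~\eqref{eq:costs}.

\begin{lemma}\label{lem:noisy}
For each full-dimensional polytope $F\subset\R^k$, there are constants $\ell\ge1$, $\tau_0\in(0,\frac12]$ and $C$ with the following property. Let $0<\tau\le\tau_0$ and $\|y\|\le1$. Suppose each offset $c$ with $\|c\|\le C$ is answered by a vertex that is optimal for some cost within distance $\tau^\ell$ of $y+c$. Then a randomized procedure using only such offsets almost surely returns $\hat y$ with $\|\hat y-y\|\le C\tau$. It uses at most $\varphi(k)\log(1/\tau)+C$ offsets in expectation.
\end{lemma}

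A \emph{probe} is a pair $(F,u)$, where $u$ is a unit vector and $F=W^\star(u)$.

\begin{lemma}\label{lem:probes}
If $S$ is irreducible, there are $n$ probes on facets and $n-1$ probes on edges such that the linear map $E\mapsto(\Pi_FEu)_{(F,u)}$ is injective on matrices of trace zero.
\end{lemma}

\begin{lemma}\label{lem:round}
If $S$ is irreducible, there are $\alpha\in(0,\frac12]$ and $\eta^\circ>0$, depending only on $S$, with the following property. Given an $\eta$-frame $G$ with $\eta\le\eta^\circ$, the attacker can almost surely compute an $\eta^{1+\alpha}$-frame $GU$ with $\|U-I\|_F\le C\sqrt d\,\eta$. It uses at most $\Lambda\alpha\log(1/\eta)+Cd$ queries in expectation.
\end{lemma}

\section{Proof}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Suppose that $Br_i=\lambda_ir_i$ for all $i$. Expanding $r_i=\sum_{j\le n}\beta_jr_j$ gives $\beta_j(\lambda_j-\lambda_i)=0$ for each $j$. So the eigenvalues are constant on each component $J_s$, and
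\begin{equation}\label{eq:blocks}
B=\sum_s\gamma_sQ_s,\qquad\text{where }\gamma_s=\lambda_j\text{ for }j\in J_s.
\end{equation}

Let $P^a$ be consistent. We first recall the argument of \citet{ELL26}. Take $z\in\ker P$ and $x_0$ with $Px_0\in\operatorname{int}\cone(v)$. All points $P^a(x_0+tz)$, $t\in\R$, lie in the pointed cone $\cone(v)$, so $P^az=0$. Hence $P^a=BP$ for some $B$. By consistency and continuity, $B$ maps each vertex cone into itself. The cones at the vertices of $F_i$ intersect in $\R_{\ge0}r_i$, so $Br_i=\lambda_ir_i$ with $\lambda_i\ge0$. Eq.~\eqref{eq:blocks} now gives the claimed form.

Conversely, use the coordinates $z_j=r_j^\top w$ for $j\le n$. Each facet inequality involves coordinates from only one component, so $S$ becomes a product of $q$ polytopes. The cost $c=\sum_jc_jr_j$ has objective $\sum_jc_jz_j$. Replacing $c$ by $\sum_s\gamma_sQ_sc$ multiplies the objective of the $s$th factor by $\gamma_s\ge0$, so every minimizer remains a minimizer. This proves the first claim.

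If $q=1$, calibration follows. If $q\ge2$, take $j\in J_1$ and $l\in J_2$. The consistent matrix $(I+Q_1)P$ predicts $2r_j+r_l$ when the true cost is $r_j+r_l$, so calibration fails. We have also seen that $S$ is a product when $q\ge2$. Finally, if $S$ is affinely equivalent to a product, its facet normals lie in the union of two complementary nonzero subspaces. The projection onto one along the other is not scalar and has every $r_i$ as an eigenvector. By Eq.~\eqref{eq:blocks}, $q\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
Write $D=nd$. For unit $x$ we have $\|Px\|\le1$, so Eq.~\eqref{eq:level} shows that $P$ is never removed from $K$.

\emph{Number of queries.} Consider one iteration and let $f_u(M)=(u-w)^\top Mx$. Both $v$ and $v'$ are optimal for $\hat Px$, so $f_v(\hat P)=f_{v'}(\hat P)\le0$. For the matrix $M$ in the loop condition, some $u\in\{v,v'\}$ therefore satisfies $|f_u(M)-f_u(\hat P)|>20D\delta L_e$. The range of $f_u$ on $K+\delta\Ball$ is at least this long. Let $K'$ be the updated set. Since $f_u$ is $L_e$-Lipschitz,
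\[
f_u\ge-2\delta L_e\ge f_u(\hat P)-2\delta L_e\qquad\text{on }K'+\delta\Ball.
\]
By (F1), $\vol(K'+\delta\Ball)\le(1-\frac1e+\frac1{10})\vol(K+\delta\Ball)\le\frac34\vol(K+\delta\Ball)$. This volume starts at $(1+\delta)^D\vol\Ball$ and is always at least $\delta^D\vol\Ball$. Thus the number of queries is at most $D\log(2/\delta)/\log(4/3)+2\le3D\log(2/\delta)$.

\emph{Accuracy up to sign.} Set $\zeta=40D\delta\chi$ and $h=\kappa\chi\zeta=\eps/(25\chi)\le1/(50\chi)$. At termination, the loop condition fails for $M=P$. By Eq.~\eqref{eq:width} and homogeneity,
\begin{equation}\label{eq:terminal}
\|\Pi_iPx\|\le\zeta\|x\|\qquad\text{whenever }\hat Px\in\R r_i.
\end{equation}
Applying Eq.~\eqref{eq:rigid} to $yu^\top$, for a unit vector $u\perp y$, gives $\|y\|\le\chi\max_i\|\Pi_iy\|$ for every $y\in\R^n$. Hence $\|Px\|\le(h/\kappa)\|x\|$ on $\ker\hat P$. Since $\sigma_n(P)\ge1/\kappa$, this kernel meets the row space of $P$ only at zero. So $\hat P$ has rank $n$.

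Write $P=B\hat P+R$ with $B=P\hat P^+$ and $R=P(I-\hat P^+\hat P)$. Then
\[
\|R\|\le h/\kappa,\qquad\|R\|_F\le h,\qquad\|B\hat P\|_F\le1,\qquad\sigma_n(B\hat P)\ge1/(2\kappa).
\]
The vector $x=\hat P^+r_i$ lies in the row space of $B\hat P$, and $Px=B\hat Px=Br_i$. Thus $\|x\|\le2\kappa\|B\|$, and Eq.~\eqref{eq:terminal} gives $\|\Pi_iBr_i\|\le2\kappa\zeta\|B\|$. By Eq.~\eqref{eq:rigid}, some $\gamma$ satisfies $\|B-\gamma I\|\le2h\|B\|$. It follows that $\gamma\ne0$ and $\sigma_n(B)\ge(1-4h)\|B\|$, so
\begin{equation}\label{eq:nearscalar}
\|\gamma B^{-1}-I\|\le\frac{2h}{1-4h}\le3h.
\end{equation}
Therefore $\|\gamma\hat P-P\|_F\le3h\|B\hat P\|_F+\|R\|_F\le4h$. By Eq.~\eqref{eq:normalize}, the matrix $\operatorname{sign}(\gamma)\hat P/\|\hat P\|_F$ is within $8h\le\eps$ of $P$.

\emph{The sign.} The last two queries have costs $\pm c'$, where $c'=Bc\ne0$. Eqs.~\eqref{eq:level} and~\eqref{eq:width} give $c'^\top(w_--w_+)\ge(1/\chi-2\delta)L_e\|c'\|$. Eq.~\eqref{eq:nearscalar} gives $\|\gamma c-c'\|\le3h\|c'\|$. Hence
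\[
\gamma c^\top(w_--w_+)\ge(1/\chi-2\delta-3h)L_e\|c'\|>0,
\]
and the algorithm selects the sign of $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
For $v\in V_F$, let $p_v(c)=\Pr(y+c\in\cone(v))$. These functions are continuous and sum to one. For $U\subseteq V_F$, let $\rk U$ be the rank of the vectors $\{(v,1):v\in U\}$, and define
\[
g_c(U)=\sum_{v\in U}p_v(c)-\frac{\rk U}{k+1}.
\]
Suppose that no offset is balanced. Then $\max_Ug_c(U)>0$ for every $c$.

Rank is submodular, so $g_c(U\cap U')+g_c(U\cup U')\ge g_c(U)+g_c(U')$. The maximizers of $g_c$ are therefore closed under intersection, and there is a smallest maximizer $U_c$. Since $g_c(U_c)>0$, this set is nonempty and has rank at most $k$, so it lies in a hyperplane. Also $p_v(c)>0$ for every $v\in U_c$, because otherwise removing $v$ would not decrease $g_c$. The function
\[
\lambda_v(c)=\max_Ug_c(U)-\max_{U\not\ni v}g_c(U)
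\]
is continuous and nonnegative, and it is positive exactly when $v\in U_c$. Thus
\[
f(c)=\frac{\sum_v\lambda_v(c)\,v}{\sum_v\lambda_v(c)}
\]
is a continuous map on $\R^k$ whose image lies in a finite union of hyperplanes.

Choose $z\in\operatorname{int}F$ outside this union, and $r>0$ with $z+r\Ball\subseteq F$. Each $v\in U_c$ is optimal for $y+c$ for some $y\in K$, so $(y+c)^\top(v-z)\le-r\|y+c\|$. Since $K$ and $F$ are bounded, there is a radius $R$ such that $c^\top(v-z)<0$ whenever $\|c\|=R$ and $v\in U_c$. Hence $c^\top(f(c)-z)<0$ on this sphere. By Brouwer's theorem, a continuous vector field that points strictly inward on the boundary of a ball has a zero. So $f(c)=z$ for some $c$, contradicting the choice of $z$.

For the norm bound, let $c$ be balanced. Every hyperplane has probability less than one, so the support of $W$ affinely spans $\R^k$. For $v,v'$ in the support, there are $y,y'\in K$ with $(v'-v)^\top(y+c)\ge0\ge(v'-v)^\top(y'+c)$. Thus $|(v'-v)^\top c|\le\diam(F)\max_{y\in K}\|y\|$. These differences contain a basis of $\R^k$, and only finitely many bases can occur. The bound follows.
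\end{proof}

For $1\le j<k$, let $\pi_j=\frac1{k+1}(k+1-j,1,\dots,1)\in\R^{j+1}$. This is a probability vector.

\begin{lemma}\label{lem:step}
Let $c$ be balanced for $K$. Put $K^v=K\cap(\cone(v)-c)$ and $p_v=\vol K^v/\vol K$. For $1\le j<k$ and $0<\theta<1$,
\[
\sum_vp_v\,\mu_j(K^v)^\theta\le\|\pi_j\|_{1/(1-\theta)}\,\mu_j(K)^\theta+C\big(\mu_{j-1}(K)\,\mu_{j+1}(K)\big)^{\theta/2},
\]
where $C$ depends only on $F$.
\end{lemma}

\begin{proof}
Translate $K$ as in (F4), and shift $c$ accordingly. Let $L$ be the span of the $j$ longest axes of the box, and let $\Pi$ be the orthogonal projection onto $L$. Put $\omega=s_1\cdots s_{j-1}s_{j+1}$. Since $s_{j+1}\le\sqrt{s_js_{j+1}}$, (F4) gives
\begin{equation}\label{eq:omega}
\omega\le C\sqrt{\mu_{j-1}(K)\,\mu_{j+1}(K)}.
\end{equation}

\emph{Grouping the vertices.} There is $\sigma>0$, depending only on $F$, such that the differences $v-v'$ with $\|\Pi(v-v')\|<\sigma$ span a subspace $U$ of dimension at most $k-j$. Otherwise, by compactness of the set of $j$-dimensional subspaces, some $k-j+1$ independent differences would all be orthogonal to one such subspace, which is impossible.

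Group the vertices into classes according to their cosets modulo $U$, and let $\bar p_a$ be the probability of class $a$. Any $r\le j$ classes lie in an affine subspace of dimension at most $k-j+r-1$. By balance, their total probability is at most $(k-j+r)/(k+1)$. So $\bar p$ is majorized by $\pi_j$, after padding with zeros, and
\begin{equation}\label{eq:major}
\|\bar p\|_{1/(1-\theta)}\le\|\pi_j\|_{1/(1-\theta)}\le1.
\end{equation}

\emph{Different classes have almost disjoint projections.} Let $v,v'$ belong to different classes and put $e=v'-v$, so that $\|\Pi e\|\ge\sigma$. If $\xi\in\Pi K^v\cap\Pi K^{v'}$, there are $z,z'\in L^\perp$, of norm at most $Cs_{j+1}$, with
\[
e^\top(\xi+z+c)\ge0\ge e^\top(\xi+z'+c).
\]
Thus $|e^\top(\xi+c)|\le Cs_{j+1}$, and $\xi$ lies in a fixed slab of $L$ of width at most $Cs_{j+1}$. By (F2), each hyperplane section of $\Pi K$ within $L$ has $(j-1)$-volume at most $\mu_{j-1}(\Pi K)\le Cs_1\cdots s_{j-1}$. Hence $\vol_j(\Pi K^v\cap\Pi K^{v'})\le C\omega$. For the sets $A_a=\bigcup_{v\in a}\Pi K^v$, this and (F3) give
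\[
\sum_a\vol_j(A_a)\le\vol_j(\Pi K)+C\omega\le\mu_j(K)+C\omega.
\]

\emph{Returning to intrinsic volumes.} For $v\in a$, we have $K^v\subseteq\Pi K^v\times(I-\Pi)K$. The product formula in (F2) gives
\[
\mu_j(K^v)\le\vol_j(\Pi K^v)+C\sum_{i=1}^js_1\cdots s_{j-i}\,s_{j+1}^{\,i}\le\vol_j(A_a)+C\omega.
\]
So the numbers $b_a=\max_{v\in a}\mu_j(K^v)$ satisfy $\sum_ab_a\le\mu_j(K)+C\omega$. By H\"older's inequality,
\[
\sum_vp_v\,\mu_j(K^v)^\theta\le\sum_a\bar p_ab_a^\theta\le\|\bar p\|_{1/(1-\theta)}\big(\mu_j(K)+C\omega\big)^\theta.
\]
The lemma follows from Eqs.~\eqref{eq:omega} and~\eqref{eq:major} and the subadditivity of $t\mapsto t^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
The entropy of $\pi_j$, in natural units, is
\[
H_j=\ln(k+1)-\frac{k+1-j}{k+1}\ln(k+1-j).
\]
As a function of real $j\in[0,k]$, this is strictly concave, with $H_0=0$ and $H_k=\ln(k+1)$. So $H_j>\frac jk\ln(k+1)$ for $0<j<k$. As $\theta\to0$, we have $\ln\|\pi_j\|_{1/(1-\theta)}=-\theta H_j+O(\theta^2)$. We can therefore fix $\beta\in(0,1)$ so small that
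\[
\rho_j:=\|\pi_j\|_{1/(1-\beta/j)}<\rho:=(k+1)^{-\beta/k}\qquad\text{for }1\le j<k.
\]
Define $m_j(t)=\rho^{-t}\,\E[\mu_j(K_t)^{\beta/j}]$ for $1\le j\le k$, and $m_0(t)=1$. Each step divides the volume by at least $k+1$, so $m_k(t)\le m_k(0)\le C$.

Given the history, $y$ is uniform on $K_t$. Apply Lemma~\ref{lem:step} with $\theta=\beta/j$, take expectations, and use H\"older's inequality with the weights $\frac{j-1}{2j}$ and $\frac{j+1}{2j}$, which sum to one. For $1\le j<k$, we obtain
\[
m_j(t+1)\le\frac{\rho_j}{\rho}\,m_j(t)+C\,m_{j-1}(t)^{\frac{j-1}{2j}}\,m_{j+1}(t)^{\frac{j+1}{2j}}.
\]
Fix $T$ and let $M_j=\max\{1,m_j(0),\dots,m_j(T)\}$, which is finite. Since $\rho_j<\rho$ and $m_j(0)\le C$, the recursion implies
\[
M_j\le C\,M_{j-1}^{\frac{j-1}{2j}}M_{j+1}^{\frac{j+1}{2j}},
\]
with $C$ independent of $T$. The numbers $z_j=j\ln M_j\ge0$ thus satisfy $z_0=0$, $z_k\le C$, and $z_j\le A+\frac12(z_{j-1}+z_{j+1})$ for $0<j<k$, where $A\ge0$ is independent of $T$. The sequence $z_j+Aj^2$ is convex, so it is maximized at an endpoint. Hence $z_1\le z_k+Ak^2\le C$. Since $T$ was arbitrary, $m_1(t)\le C$ for all $t$. Finally, $\diam K_t\le\mu_1(K_t)$.
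\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noisy}]
Take $K_0=2\Ball$, and let $\beta$ and $\rho$ be as in the preceding proof. Put $t_0=\varphi(k)\log(1/\tau)$, so that $\rho^{t_0}=\tau^\beta$, and put $T=\lceil(1+1/\beta)t_0\rceil$. For each vertex $v$, fix $c_v$ with $c_v+2\Ball\subset\operatorname{int}\cone(v)$. The procedure repeats the following attempt until it accepts.
\begin{enumerate}
\item Draw $\xi$ uniformly from $\Ball$. Run balanced search for $y'=y+\xi$ by submitting the offsets $c_t+\xi$, and stop when $\diam K_t\le\tau$. Abandon the attempt if some $K_t$ has empty interior or if $T$ steps do not suffice.
\item Choose $\hat y\in K_t-\xi$. Submit $\tau c_v-\hat y$ for every vertex $v$. Accept $\hat y$ if each answer is the corresponding vertex $v$.
\end{enumerate}
All offsets have norm at most $C$, by Lemma~\ref{lem:balanced}.

\emph{Correctness.} If $\hat y$ is accepted, every vertex is optimal for some cost within $C\tau$ of $y-\hat y$. Hence $|(v-v')^\top(y-\hat y)|\le C\tau$ for all vertices $v,v'$, and so $\|y-\hat y\|\le C\tau$. Conversely, if $\|y-\hat y\|\le\tau$, the perturbed cost in the test for $v$ lies in $\tau(c_v+2\Ball)$, and $\hat y$ is accepted.

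\emph{The unperturbed run.} Let $\mathcal T$ be the first time at which balanced search for $y'$, with exact answers, has $\diam K_t\le\tau$. The density of $y'$ is at most $2^k$ times the uniform density on $K_0$. Theorem~\ref{thm:search} and Markov's inequality give $\Pr(\mathcal T>t)\le C\rho^{t-t_0}$. Thus $\E\mathcal T\le t_0+C$ and $\Pr(\mathcal T>T)\le C\tau$.

\emph{The perturbed run.} The first $T$ levels of the search tree contain at most $|V_F|^T$ offsets $c$, and these do not depend on $\xi$. They define at most $|V_F|^{T+2}\le C\tau^{-A}$ hyperplanes $\{z:(v-v')^\top(z+c)=0\}$ with $v\ne v'$, where $A$ depends only on $F$. Set $\ell=A+1$. With probability at least $1-C\tau$, the point $y'$ is farther than $\tau^\ell$ from all these hyperplanes. On this event, no allowed perturbation changes the order of the vertices, so the two runs agree through step $T$.

Consequently, given any past, an attempt accepts with probability at least $1-C\tau$. Its expected cost is at most $\E\mathcal T+C\tau T+|V_F|\le t_0+C$. For small $\tau_0$, the total expected cost is at most $(t_0+C)/(1-C\tau)$. This is $t_0+O(1)$ because $\tau t_0$ is bounded.
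\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
Take the facet probes $(F_i,r_i)$ for $i\le n$. The matrices that they annihilate are diagonal in the basis $r_1,\dots,r_n$. Those of trace zero form a space $\mathcal D$ of dimension $n-1$.

Suppose that $E\in\mathcal D$ is also annihilated by every edge probe. If $F$ is an edge contained in $F_i$, then $r_i$ is a limit of unit vectors $u$ with $W^\star(u)=F$. So $\Pi_FEr_i=0$. The edge directions of $F_i$ span $r_i^\perp$, which gives $\Pi_iEr_i=0$ for all $i$. By Eq.~\eqref{eq:blocks} and irreducibility, $E$ is scalar, and hence zero. Each edge probe amounts to one linear functional. These functionals therefore span the dual of $\mathcal D$, and we choose $n-1$ of them that form a basis.
\end{proof}

We record a normalization rule for frames.
\begin{itemize}
\item[(N)] Suppose $G$ is invertible and $\gamma PG=[I+E',Y']$ with $\gamma>0$, where $\|E'\|$ and all $\|Y'_j\|$ are at most $h\le\frac12$. Dividing by $1+\tr(E')/n$ shows that $G$ is a $4h$-frame.
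\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Fix the probes of Lemma~\ref{lem:probes}. View each of their faces as a full-dimensional polytope in its direction space. Choose the constants of Lemma~\ref{lem:noisy} so that they work for these faces and for $S$, and let $C_0\ge1$ bound all offsets. Suppose for now that $\eta$ is small and that
\begin{equation}\label{eq:tau}
\tau\le\tau_0,\qquad C_0\eta\le\tau^\ell.
\end{equation}

By Eq.~\eqref{eq:costs}, the context $G(\eta c,e_j)$ answers the offset $c$ for the target $Y_j/\eta$ on $S$, with a perturbation of norm $\|Ec\|\le\tau^\ell$. For a probe $(F,u)$ and an offset $c$ in the direction space of $F$, the scaled cost of $G(u+\eta c,0)$ is within $C\eta$ of $u$. For small $\eta$, the response is therefore a vertex of $F$. Since $u^\top w$ is constant on $F$, the response minimizes the cost $\Pi_FEu/\eta+c+\Pi_FEc$ over $F$. All these targets have norm at most one.

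Apply Lemma~\ref{lem:noisy} to the $d-n$ columns and the $2n-1$ probes. Since $\varphi(1)=1$, this takes at most $\Lambda\log(1/\tau)+Cd$ expected queries. Using a fixed left inverse of the map in Lemma~\ref{lem:probes}, we obtain $\tilde E$ and $\tilde Y$ with $\|\tilde E-E\|\le C\eta\tau$ and $\|\tilde Y_j-Y_j\|\le C\eta\tau$. Set
\[
U=\begin{pmatrix}I-\tilde E&-\tilde Y\\0&I\end{pmatrix},\qquad\text{so that}\qquad\gamma PGU=[\,I+E-\tilde E-E\tilde E,\ \ Y-\tilde Y-E\tilde Y\,].
\]
For small $\eta$, the matrix $U$ is invertible, and $\|U-I\|_F\le C\sqrt d\,\eta$. Eq.~\eqref{eq:tau} implies $\eta\le\tau$. By (N), $GU$ is thus a $C_1\eta\tau$-frame, where $C_1\ge1$ depends only on $S$.

Now take $\alpha=1/(2\ell)$ and $\tau=\eta^\alpha/C_1$. Then $\tau^\ell=\sqrt\eta/C_1^\ell$, so Eq.~\eqref{eq:tau} holds for all sufficiently small $\eta$. We have $C_1\eta\tau=\eta^{1+\alpha}$, and the query bound follows from $\Lambda\le Cd$.
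\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $\bar\eta=c_S/d$, where $c_S>0$ is a sufficiently small constant depending only on $S$. In particular, we require $\bar\eta\le\eta^\circ$ and $\bar\eta^\alpha\le\frac12$. Let $J\ge0$ be the largest integer for which
\[
\eta_0:=(\eps\bar\eta)^{(1+\alpha)^{-J}}\le\bar\eta,
\]
and put $\eta_{s+1}=\eta_s^{1+\alpha}$. Then
\[
\eta_J=\eps\bar\eta,\qquad\eta_0\ge\bar\eta^2,\qquad\sum_s\eta_s\le2\bar\eta,\qquad(1+\alpha)^J\le1+\log(1/\eps).
\]

Run Algorithm~\ref{alg:coarse} with accuracy $\eta_0/(8\kappa)$. By Proposition~\ref{prop:coarse}, this takes at most $Cd\log(d\kappa)$ queries. Its output $P^0$ has $\|P^0\|_F=1$ and $\sigma_n(P^0)\ge1/(2\kappa)$. Let $G_0=[(P^0)^+,Z]$, where the columns of $Z$ form an orthonormal basis of $\ker P^0$. Then $P^0G_0=[I,0]$, $\|G_0\|\le2\kappa$ and $\|G_0^{-1}\|\le1$. Thus $\|PG_0-[I,0]\|\le\eta_0/4$, and $G_0$ is an $\eta_0$-frame by (N).

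Apply Lemma~\ref{lem:round} $J$ times to obtain an $\eta_J$-frame $G_J=G_0U_0\cdots U_{J-1}$. The expected number of queries in these rounds is at most
\[
\sum_{s<J}\Big(\Lambda\log\frac{\eta_s}{\eta_{s+1}}+Cd\Big)\le\Lambda\log\frac1{\eps\bar\eta}+CdJ\le\Lambda\log\frac1\eps+Cd\log\Big(d\log\frac1\eps\Big).
\]
We have $\sum_s\|U_s-I\|_F\le C\sqrt d\,\bar\eta\le Cc_S$. For small $c_S$, this gives $\|(U_0\cdots U_{J-1})^{-1}-I\|_F\le\frac12$. Hence $\|G_J^{-1}\|\le2$, and the matrix $\tilde P=[I,0]G_J^{-1}$ satisfies $\|\tilde P-P^0\|_F\le\frac12$. In particular, $\|\tilde P\|_F\ge\frac12$. For the $\gamma$, $E$ and $Y$ of the last frame,
\[
\|\gamma P-\tilde P\|_F=\big\|[E,Y]\,G_J^{-1}\big\|_F\le2\sqrt d\,\eta_J.
\]
The attack returns $P^a=\tilde P/\|\tilde P\|_F$. By Eq.~\eqref{eq:normalize}, $\|P^a-P\|_F\le8\sqrt d\,\eps\bar\eta\le\eps$.

\emph{Lower bound.} We use the standard packing argument. Let $\bar P=[I,0]/\sqrt n$. The matrices $H$ that are Frobenius-orthogonal to $\bar P$ and have $\|H\|_F\le1/(4\sqrt n)$ form a ball of dimension $nd-1$. For each such $H$, the matrix $P_H=(1-\|H\|_F^2)^{1/2}\bar P+H$ has unit Frobenius norm and $\sigma_n(P_H)\ge1/(2\sqrt n)$. So $P_H\in\M_\kappa$. By comparing volumes, a maximal subset of this ball with pairwise distances greater than $2\eps$ has size
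\[
M\ge(8\sqrt n\,\eps)^{-(nd-1)}.
\]
The corresponding models are also more than $2\eps$ apart.

Consider an $\eps$-accurate attack. For almost every value of its random seed, it succeeds on all $M$ models. With the seed fixed, their response sequences are distinct and form a prefix-free code over the alphabet $V$. By Kraft's inequality and convexity, their average length is at least $\log M/\log|V|$. Averaging over the seed proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defense}]
Part (i) is Proposition~\ref{prop:coarse} with $\delta=\nu$.

For (ii), let $R$ rotate the first two coordinates of $\R^n$ by the angle $\nu$. The defender tosses one fair coin. On heads it always answers $w^\star(Px)$, and on tails it always answers $w^\star(RPx)$. This has regret level $\nu$, since
\[
c^\top\big(w^\star(Rc)-w^\star(c)\big)\le(c-Rc)^\top\big(w^\star(Rc)-w^\star(c)\big)\le\nu L_e\|c\|.
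\]
Take any $P\in\M_\kappa$, and note that $RP\in\M_\kappa$. Each row of $P$ has norm at least $1/\kappa$, so $\|RP-P\|_F\ge2\sqrt2\sin(\nu/2)/\kappa\ge\nu/\kappa$. The model $P$ with tails and the model $RP$ with heads produce the same interface. By the triangle inequality, the expected errors of any attack on these two models sum to at least $\nu/(2\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:knap}]
The vectors $e_1,\dots,e_n$ and $-a/\|a\|$ are facet normals, so $S$ is irreducible. Each vertex has at most one fractional coordinate, which is determined by the others. Thus $|V|\le(n+1)2^n\le4^n$, and $(nd-1)/\log|V|\ge d/3$.

For the upper bound, use the facets $\{w_l=0\}$ in Lemma~\ref{lem:probes}. It suffices to prove Lemma~\ref{lem:noisy} for $S$ and for these facets with $\varphi(k)$ replaced by $g$. The proofs of Lemma~\ref{lem:round} and Theorem~\ref{thm:main} then give the coefficient $(d-n)g+ng+n-1$.

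Take $\ell=1$ and treat one group $J$ at a time, omitting coordinate $l$ on the facet $\{w_l=0\}$. For each $i\in J$, maintain an interval, initially $[-1,1]$, with midpoint $t_i$. Submit $c_i=-t_i$ for $i\in J$ and $c_i=3$ otherwise. The perturbed costs outside $J$ are positive, so the response vanishes there. Since the whole group fits in the knapsack, the problem separates over $i\in J$. Thus $w_i>0$ implies $y_i\le t_i+\tau$, and $w_i=0$ implies $y_i\ge t_i-\tau$. Keep the corresponding half of each interval. Then $y_i$ stays within $\tau$ of its interval. After $\lceil\log(1/\tau)\rceil$ steps per group, every coordinate is known to within $2\tau$.
\end{proof}

\end{document}
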